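# One Shift for All Objectives: The Complexity of Distributionally Robust Pareto Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust multi-objective optimization (DR-MOO) gives every objective its own worst-case distribution. When tasks are evaluated on the same data, however, they all face the same shift. We determine the cost of multi-gradient descent in this shared-shift model, where the goal is an $\epsilon$-Pareto-stationary point that robustly dominates a given model. For $m$ nonconvex objectives, we give an algorithm that uses $\tilde O(\epsilon^{-3}\log m)$ samples. Its running time is governed by the second-order modulus of smoothness of $(f^*)'$, where $f^*$ is the conjugate of the divergence. It is $m^{O(\epsilon^{-2})}$ for the $\chi^2$-divergence and $m^{O(\epsilon^{-1})}$ for smoothed CVaR, and every power of $1/\epsilon$ in between occurs. Under the Gap Exponential Time Hypothesis (Gap-ETH), all these exponents are optimal up to constant factors, even for convex losses of one scalar parameter. The objective-wise problem, in contrast, takes time polynomial in $m$ and $1/\epsilon$.

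## 1 Introduction

Multi-task models are trained against several criteria and deployed on data that may differ from the training data. Yang et al. (2026) model this by DR-MOO, which minimizes the vector of robust risks

$$\phi^i(\theta)=\sup_{\mathbb Q^i}H^i(\theta,\mathbb Q^i),\qquad H^i(\theta,\mathbb Q)=\mathbb E_{\mathbb Q}[\ell^i(\theta;\xi)]-\lambda D_f(\mathbb Q\,|\,\mathbb P^i),\qquad i\in[m].$$

They define robust Pareto dominance and stationarity. They then adapt the multiple-gradient descent algorithm (MGDA; Désidéri, 2012) to reach stationarity with $O(\epsilon^{-4})$ samples.

The $m$ adversaries in this formulation act separately. Yet in benchmarks such as Multi-MNIST and CelebA, all tasks read the same image, so deployment produces a single distribution $\mathbb Q$. Separate worst cases do not record whether one shift can hurt several tasks together. An update can therefore lower every $\phi^i$ while raising the worst-case average loss (Appendix B). This raises our question:

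- *If all objectives face the same shift, how many samples and how much computation does it take to improve a model until it is Pareto stationary? Does the choice of divergence matter?*

**Our Contributions**

1. We formulate shared-shift DR-MOO, which has one robust objective for every preference vector. We show that $m^{O(k)}$ fixed preferences suffice to test all descent directions, where $k$ is read off from the modulus of smoothness of $(f^*)'$. For the standard divergences this size is optimal, with no complexity assumption.

2. We propose Coarsening MGDA, which monitors fewer preferences as it makes progress. It returns a stationary point that dominates the initial one using $\tilde O(\epsilon^{-3})$ samples. The sample count depends logarithmically on $m$ and on the failure probability.

3. We prove matching running-time lower bounds under Gap-ETH. No divergence with a smooth conjugate admits an exponent $o(1/\epsilon)$. The two divergences named by Yang et al., $\chi^2$ and smoothed CVaR, lie at opposite ends of the possible range.

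| Method | Shift | Guarantee | Samples | Time |
|---|---|---|---|---|
| Double-Clip MGDA (Yang et al., 2026) | objective-wise | stationarity | $O(\epsilon^{-4})$, $m$ fixed | polynomial |
| ClipVR-MGDA (Zhuo et al., 2026) | none | stationarity | $O(\epsilon^{-3})$, $m$ fixed | polynomial |
| This paper, $\chi^2$ | shared | stationarity and dominance | $\tilde O(\epsilon^{-3}\log m)$ | $m^{\Theta(\epsilon^{-2})}$ |
| This paper, smoothed CVaR | shared | stationarity and dominance | $\tilde O(\epsilon^{-3}\log m)$ | $m^{\Theta(\epsilon^{-1})}$ |

## 2 Related Works

**Nonconvex DRO and stochastic MGDA.** Jin et al. (2021) solve single-objective penalized DRO through its dual with $O(\epsilon^{-4})$ samples. We use their bound on the error caused by an inexact dual variable, which Yang et al. (2026) extend to several objectives. The SPIDER estimator (Fang et al., 2018) gives $O(\epsilon^{-3})$ samples for one robust objective (Zhang et al., 2025) and for a fixed number of generalized-smooth objectives (Zhuo et al., 2026). We retain this exponent while controlling a continuum of objectives.

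**Set-based robustness.** Comparing decisions through their sets of possible outcomes is due to the robust multi-objective literature, which also singles out objective-wise uncertainty as a special case (Ehrgott et al., 2014; Bokrantz and Fredriksson, 2017). Comparisons over all linear scalarizations also appear in multivariate risk constraints (Dentcheva and Ruszczyński, 2009; Noyan and Rudolf, 2013). Our dominance relation is an instance of these ideas. Algorithmic work includes descent for finitely many scenarios (Bouza et al., 2021), semi-infinite reformulations (Eichfelder and Quintana, 2022), and stochastic set-valued learning (Giovannelli et al., 2026). We know of no earlier matching bounds for a shared $f$-divergence adversary.

**Sparse approximation and hardness.** Maurey's sampling argument (Pisier, 1981) and the related Bernstein approximation give approximation schemes over the simplex (Bomze and de Klerk, 2002; de Klerk et al., 2008; Barman, 2015). We add a correction for the implicitly defined dual variable. Our reduction groups Boolean variables into blocks, a standard device in parameterized hardness (see Chalermsook et al., 2017). Goel et al. (2021) prove lower bounds exponential in $\epsilon^{-2}$ for the different problem of training ReLU networks. The smoothing and finite-difference inequalities we use are classical (DeVore and Lorentz, 1993).

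## 3 DR-MOO under a Shared Shift

Let $m\ge2$, $\theta\in\mathbb R^n$, and $\mathbb P^i=\mathbb P$ for all $i$. A sample $\xi\sim\mathbb P$ gives access to all $m$ losses and their gradients.

**Assumption 3.1.**

- Each $\ell^i(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth, and $\operatorname{Var}_{\mathbb P}\ell^i(\theta;\xi)\le\kappa^2$ for all $\theta$.
- The function $f$ is closed and convex on $[0,\infty)$, is finite near $1$, and has $f(1)=0$. Its conjugate $f^*$ is $M$-smooth.
- The initial point satisfies $\phi^1(\theta_0)-\inf\phi^1\le F$.

These are essentially the conditions of Yang et al. (2026). Finiteness near $1$ excludes the case where no shift is allowed. Dividing the losses by $\lambda$, we take $\lambda=1$. Constants $c,C>0$ and those in $O(\cdot)$ may depend on $f,G,L,\kappa,F$, but not on $m$, $n$, the accuracy, or the confidence.

The outcomes that one adversary can force at $\theta$ form the set

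$$\mathcal A(\theta)=\operatorname{cl}\{y\in\mathbb R^m:\ \text{some single }\mathbb Q\text{ has }y_i\le H^i(\theta,\mathbb Q)\text{ for all }i\}.$$

**Definition 3.2 (Shared-shift dominance).** We say that $\theta'$ (weakly) dominates $\theta$, written $\theta'\preceq\theta$, if $\mathcal A(\theta')\subseteq\mathcal A(\theta)$.

In that case, the worst-case value of every continuous nondecreasing function of $(H^1,\dots,H^m)$ is no larger at $\theta'$ than at $\theta$.

### 3.1 Dual Formulation and Shared-Shift Pareto-Stationarity

Let $\mathcal W$ be the probability simplex. A subscript $w\in\mathcal W$ denotes a weighted sum, as in $\ell_w=\sum_iw_i\ell^i$. Define

$$\psi_w(\theta)=\sup_{\mathbb Q}\sum_iw_iH^i(\theta,\mathbb Q)=\rho(\ell_w(\theta;\cdot)),\qquad \rho(X)=\min_{\eta\in\mathbb R}\ \mathbb Ef^*(X-\eta)+\eta .$$

The second equality is the usual DRO duality. Each $H^i$ is concave in $\mathbb Q$, so $\mathcal A(\theta)$ is closed and convex. Its support function equals $\psi_w(\theta)$ on $\mathcal W$ and is infinite outside the nonnegative orthant. Hence

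$$\theta'\preceq\theta\iff\psi_w(\theta')\le\psi_w(\theta)\quad\text{for all }w\in\mathcal W. \tag{1}$$

Objective-wise DR-MOO checks (1) only at the vertices, where $\psi_{e_i}=\phi^i$.

**Definition 3.3 (Stationarity and Pareto improvement).** A point $\theta$ is $\epsilon$-stationary if $\operatorname{conv}\{\nabla\psi_w(\theta):w\in\mathcal W\}$ contains a vector of norm at most $\epsilon$. The *$\epsilon$-Pareto improvement problem* asks for an $\epsilon$-stationary $\hat\theta$ with $\hat\theta\preceq\theta_0$.

Exact MGDA provides both guarantees for finitely many objectives. Both are needed, since $\theta_0$ dominates itself and stationarity alone can be reached by training only the first task.

Write $r=(f^*)'$. This function converts losses into worst-case likelihood ratios, and it is nonnegative, nondecreasing and $M$-Lipschitz. Our bounds are stated in terms of

$$\omega(s)=\sup_{x\in\mathbb R,\ 0\le u\le s}|r(x+u)-2r(x)+r(x-u)|,\qquad k_f(\epsilon)=\min\{k\in\mathbb N:\omega(k^{-1/2})\le\epsilon\}.$$

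For $s\le1$ we always have $cs^2\le\omega(s)\le Ms$ (Lemma C.2). Thus $k_f(\epsilon)$ lies between $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-2})$. The whole range occurs:

- For $\chi^2$, $r(x)=(1+x/2)_+$ and $\omega(s)=s/2$.
- For smoothed CVaR at level $a\in(0,1)$, $r(x)=e^x/(1-a+ae^x)$ and $\omega(s)=\Theta(s^2)$.
- For $1<q<2$, take $r(x)=x_+^q$ on $(-\infty,1]$ and continue along the tangent. Then $\omega(s)=\Theta(s^q)$.

## 4 Coarsening MGDA

We must replace the continuum in (1) by a finite set. Let $\mathcal W_k$ consist of the averages of $k$ vertices of $\mathcal W$, with repetition allowed. Then $|\mathcal W_k|\le m^k$ and $\mathcal W_k\subseteq\mathcal W_{2k}$. Let $\mathcal V_k$ consist of the convex combinations of four points of $\mathcal W_k$ whose coefficients are multiples of $1/k$. Then $|\mathcal V_k|\le(k+1)^3m^{4k}$.

**Lemma 4.1 (Sparse preferences test descent).** For every $\theta$, $w\in\mathcal W$ and unit vector $d$, some $v\in\mathcal V_k$ satisfies

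$$|\langle d,\nabla\psi_v(\theta)-\nabla\psi_w(\theta)\rangle|\le2G(1+\kappa^2)\,\omega(k^{-1/2})+\frac{G(4+9M\kappa)}k\le C\omega(k^{-1/2}).$$

**Lemma 4.2 (Progress permits coarsening).** If $\psi_v(\theta)\le\psi_v(\theta_0)-a$ for all $v\in\mathcal W_k$, then

$$\psi_w(\theta)\le\psi_w(\theta_0)-a+\frac{M\kappa^2}{2k}\qquad\text{for all }w\in\mathcal W.$$

The algorithm runs in epochs of $K=\lceil1/\epsilon\rceil$ steps. Set

$$L_0=\max\{1,L+MG^2\},\qquad\alpha=\frac{\epsilon}{4L_0},\qquad\nu=\frac{\epsilon^2}{32L_0},\qquad T=\lfloor F/\nu\rfloor+1 .$$

Epoch $0$ monitors $\mathcal S_0=\mathcal V_k$. Epoch $e\ge1$ monitors $\mathcal S_e=\mathcal W_{k_e}$, where $k_e$ is the least element of $\{1,2,4,\dots\}$ that is at least $M\kappa^2/(eK\nu)$.

Dual variables are selected from a grid $\Gamma$ of spacing $\zeta=\Theta(\epsilon)$. Given baselines $\bar\ell^i$, let $X^i(\theta;\xi)$ be $\ell^i(\theta;\xi)-\bar\ell^i$ clipped to $[-1/\zeta,1/\zeta]$, and put

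$$u(\theta,v,\eta;\xi)=r\big(X_v(\theta;\xi)-\eta\big)\,\big(\nabla\ell_v(\theta;\xi),\,1\big)\in\mathbb R^{n+1}.$$

Appendix E specifies $\Gamma$, $\zeta$ and the batch sizes.

> **Algorithm 1: Coarsening MGDA**
>
> For $t=0,\dots,T-1$, with $e=\lfloor t/K\rfloor$:
>
> 1. If $e=0$ or $K$ divides $t$, *refresh*. Set each $\bar\ell^i$ to a sample median of $\ell^i(\theta_t;\xi)$. For all $(v,\eta)\in\mathcal S_e\times\Gamma$, set $\hat U(v,\eta)$ to the average of $u(\theta_t,v,\eta;\xi)$ over one fresh batch of size $B_0$.
> 2. Otherwise, add to each $\hat U(v,\eta)$ the average of $u(\theta_t,v,\eta;\xi)-u(\theta_{t-1},v,\eta;\xi)$ over one fresh batch of size $B_e$.
> 3. For each $v\in\mathcal S_e$, choose $\eta\in\Gamma$ for which the last coordinate of $\hat U(v,\eta)$ is closest to $1$. Let $\hat g_v$ be the first $n$ coordinates of that vector.
> 4. Find $p\in\operatorname{conv}\{\hat g_v\}$ such that either $\|p\|\le3\epsilon/4$, or $\langle p,\hat g_v\rangle\ge\epsilon\|p\|/2$ for all $v\in\mathcal S_e$.
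> 5. If $\|p\|\le3\epsilon/4$, return $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t-\alpha p/\|p\|$.

### 4.1 Convergence Analysis

**Theorem 4.3 (Convergence of Algorithm 1).** Let Assumption 3.1 hold and let $\epsilon,\delta\in(0,1/2]$. Take $k=k_f(c\epsilon)$ for a sufficiently small constant $c$. With probability at least $1-\delta$, Algorithm 1 solves the $\epsilon$-Pareto improvement problem using

$$O\Big(\epsilon^{-3}\log^2\frac1\epsilon\,\log\frac m{\delta\epsilon}\Big)\ \text{samples}\qquad\text{and}\qquad n\,m^{O(k)}\log\frac1\delta\ \text{operations}.$$

Each sample is evaluated at no more than two parameter values.

Operations include arithmetic and evaluations of $r$. If we instead take $\mathcal S_e=\mathcal W_1$ throughout, the same proof solves the objective-wise problem in time polynomial in $m$, $n$ and $1/\epsilon$. The proofs, in Appendices D and E, rest on two ideas.

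- **Cancelling the dual error.** Sampling $k$ vertices from $w$ disturbs the normalization $\mathbb Er(\ell_w-\eta)=1$ at order $k^{-1/2}$, however smooth $r$ is. A suitable mixture of four sampled preferences cancels the first-order error in both the normalization and the directional derivative. Only a second difference of $r$ remains.

- **Using accumulated progress.** Only the first $O(1/\epsilon)$ steps monitor the large set $\mathcal V_k$, and chaining keeps their batches at $\tilde O(\epsilon^{-2})$. Later steps use SPIDER with a union bound over $\mathcal W_{k_e}$. This costs a factor $k_e=O(1+1/(e\epsilon))$, whose average over $O(1/\epsilon)$ epochs is logarithmic.

## 5 Matching Lower Bounds

We use the randomized form of Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). The bound on occurrences follows from the standard linear-size degree reduction (Papadimitriou and Yannakakis, 1991).

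**Hypothesis (Gap-ETH).** There are constants $c_0,\gamma\in(0,1)$ and $D$ with the following property. Consider 3-CNF formulas on $N$ variables in which each variable occurs in at most $D$ clauses. No bounded-error algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment satisfies at most a $1-\gamma$ fraction of the clauses.

We say that $f$ has *regular tails* if $r'$ exists and is Lipschitz on each of the two half-lines outside some bounded interval. All examples in Section 3.1 have regular tails.

**Theorem 5.1 (Hardness).** Assume Gap-ETH, and let $f$ satisfy Assumption 3.1. There is $c>0$ such that, for every sufficiently large fixed $k$, no bounded-error algorithm solves the $\epsilon$-Pareto improvement problem in time $O(m^{ck})$ in any of these cases:

1. $\epsilon\le c/k$;
2. $f$ has regular tails and $\epsilon\le c\,\omega(k^{-1/2})/\log k$;
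3. $f$ has regular tails, $\omega(s)=\Theta(s^q)$ as $s\to0$ for some $q\in[1,2]$, and $\epsilon\le c\,\omega(k^{-1/2})$.

This holds for $n=1$, convex losses, $G=L=2$, $\kappa=F=1$, and an explicitly given $\mathbb P$ with $O_k(\log m)$ atoms.

Theorems 4.3 and 5.1 together determine the exponent.

**Corollary 5.2.** Assume Gap-ETH. If $f$ has regular tails and $\omega(s)=\Theta(s^q)$, the optimal running time at fixed small accuracy $\epsilon$ is $m^{\Theta(\epsilon^{-2/q})}$. In particular, it is $m^{\Theta(\epsilon^{-2})}$ for $\chi^2$ and $m^{\Theta(\epsilon^{-1})}$ for smoothed CVaR.

The same construction shows unconditionally that the test set of Lemma 4.1 cannot be much smaller.

**Proposition 5.3.** Let $\epsilon$ and $k\ge2$ fall under one of the three cases above, with $c$ small enough, and let $m=k2^j$ for an integer $j\ge1$. Suppose that a finite set $\mathcal V\subset\mathcal W$ satisfies

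$$\min_{v\in\mathcal V}\langle d,\nabla\psi_v(\theta)\rangle\le\min_{w\in\mathcal W}\langle d,\nabla\psi_w(\theta)\rangle+\epsilon$$

for all instances with the parameters of Theorem 5.1, all $\theta$, and all unit vectors $d$. Then $|\mathcal V|\ge(m/k)^{k/6}$.

The proofs are in Appendix F. They have two main ingredients.

- **Preferences encode assignments.** Each objective assigns values to one of $k$ blocks of variables. A preference supported on $k$ objectives can then describe a complete assignment.

- **The divergence tests clauses.** Averaging a third difference of $r$ over random dilations gives a function that is large at the origin and small away from it. With this function we make $\psi_w'(\theta_0)$ detect how many clauses $w$ satisfies. The strength of the signal is governed by $\omega$.

## 6 Conclusion

Under a shared shift, Pareto improvement is possible at the best known sample rate for a single robust objective, up to logarithms. Under Gap-ETH, it also requires time $m^{\Omega(1/\epsilon)}$ for every divergence with a smooth conjugate. Separate adversaries are therefore what makes the original DR-MOO formulation computationally tractable. Once the adversary is shared, the smoothness of the map from losses to likelihood ratios determines the exponent.

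# Appendix

## A Limitations and Future Work

The results are theoretical, and Algorithm 1 is impractical when both $m$ and $1/\epsilon$ are large. The running-time lower bound is conditional on Gap-ETH. For moduli that are not of power type, our bounds differ by a logarithmic factor in the accuracy. Without regular tails, we prove only the lower bound $m^{\Omega(1/\epsilon)}$. We do not prove that the sample exponent is optimal. Finally, the hard losses have bounded variance, but their range grows with $k$. The optimal exponent for uniformly bounded losses remains open.

## B A Toy Example

For $\chi^2$ we have $\rho(X)=\mathbb EX+\operatorname{Var}(X)/4$ whenever $|X-\mathbb EX|\le2$. Let $\xi$ be a uniform sign. Suppose the two losses are $(\xi,-\xi)$ at $\theta$ and $(\xi-\frac18,\xi-\frac18)$ at $\theta'$.

Moving to $\theta'$ lowers both $\phi^i$ from $\frac14$ to $\frac18$. However, it raises $\psi_{(1/2,1/2)}$ from $0$ to $\frac18$. At $\theta$, a shift that hurts one task helps the other, whereas at $\theta'$ one shift hurts both.

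## C Relevant Properties of $\psi_w$ and $\omega$

Since $f$ is finite near $1$, it has subgradients at $1\pm c_f$ for some $c_f\in(0,1)$. Hence there are points $x_\pm$ with $r(x_\pm)=1\pm c_f$.

**Lemma C.1.** Let $X,X',U\in L^2(\mathbb P)$.

(a) Some $\eta_X$ satisfies $\mathbb Er(X-\eta_X)=1$. If $\mathbb EX^2\le\kappa_1^2$, one can take $|\eta_X|\le R$, where $R$ depends only on $f$ and $\kappa_1$. We write $r_X=r(X-\eta_X)$.

(b) For all $\eta$, $\mathbb E|r(X-\eta)-r_X|=|\mathbb Er(X-\eta)-1|$.

(c) $\mathbb E|r_X-r_{X'}|\le2M\,\mathbb E|X-X'|$.

(d) $0\le\rho(X+U)-\rho(X)-\mathbb E[r_XU]\le\frac M2\operatorname{Var}U$.

*Proof.* (a) For large $R$,

$$\mathbb Er(X-R)\le1-c_f+\frac{M\kappa_1^2}{R+x_-}<1,\qquad\mathbb Er(X+R)\ge(1+c_f)\Big(1-\frac{\kappa_1^2}{(R-x_+)^2}\Big)>1 .$$

Continuity gives $\eta_X$. By convexity, it attains the minimum defining $\rho(X)$.

(b) Since $r$ is monotone, $r(X-\eta)-r_X$ has a constant sign. In particular, $r_X$ is unique, and it is unchanged when a constant is added to $X$.

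(c) We have $\mathbb E|r(X'-\eta_X)-r_X|\le M\mathbb E|X-X'|$. By (b), $\mathbb E|r(X'-\eta_X)-r_{X'}|$ obeys the same bound.

(d) For every $\eta$, convexity gives

$$f^*(X+U-\eta)\ge f^*(X-\eta_X)+r_X\cdot(U-\eta+\eta_X).$$

Taking expectations and adding $\eta$ proves the lower bound. For the upper bound, choose $\eta=\eta_X+\mathbb EU$ and use $M$-smoothness. ∎

Apply (d) with $X=\ell_w(\theta)$ and $U=\ell_w(\theta')-\ell_w(\theta)$. Since $r_X\ge0$ and $\mathbb Er_X=1$, we obtain

$$\nabla\psi_w(\theta)=\mathbb E[r_{\ell_w(\theta)}\nabla\ell_w(\theta)],\qquad\big|\psi_w(\theta')-\psi_w(\theta)-\langle\nabla\psi_w(\theta),\theta'-\theta\rangle\big|\le\tfrac{L_0}2\|\theta'-\theta\|^2. \tag{2}$$

In particular $\|\nabla\psi_w\|\le G$. Applying (c) to the centered losses gives

$$\|\nabla\psi_v(\theta)-\nabla\psi_{v'}(\theta)\|\le G(1+2M\kappa)\|v-v'\|_1. \tag{3}$$

Let $\tau_u$ denote translation by $u$, and let $\Delta_u=\tau_u-1$. For every integer $j\ge1$,

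$$\Delta_{ju}=(1+\tau_u+\dots+\tau_u^{j-1})\Delta_u. \tag{4}$$

**Lemma C.2.** We have $\omega(s)\le Ms$ for all $s>0$, and $\omega(s)\ge cs^2$ for $0<s\le1$.

*Proof.* A second difference with step at most $s$ is the difference of two numbers in $[0,Ms]$. This proves the upper bound. Since $r$ is nonnegative and nonconstant, it is not affine, so $\omega(1)>0$. Squaring (4) with $j=\lceil1/s\rceil$ gives $\omega(1)\le j^2\omega(s)\le4\omega(s)/s^2$. ∎

## D Sparse Preferences

Given $w$, let $\hat w\in\mathcal W_k$ be the average of $k$ independent vertices, each drawn with probabilities $w$. For vectors $z^1,\dots,z^m$ in a Hilbert space, independence gives Maurey's bound

$$\mathbb E_{\hat w}\|z_{\hat w}-z_w\|^2\le\frac1k\max_i\|z^i\|^2. \tag{5}$$

### D.1 Proof of Lemma 4.2

Apply Lemma C.1(d) with $U=\ell_{\hat w}-\ell_w$ and average over $\hat w$. The linear term vanishes. By (5), applied to the centered losses, at every parameter value

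$$\psi_w\le\mathbb E_{\hat w}\psi_{\hat w}\le\psi_w+\frac{M\kappa^2}{2k}.$$

Use the left inequality at $\theta$, then the hypothesis, then the right inequality at $\theta_0$. ∎

### D.2 Proof of Lemma 4.1

**Smoothing.** Put $s=k^{-1/2}$. Let $\tilde r(x)=\mathbb Er(x+s(u_1+u_2))$, where $u_1,u_2$ are independent and uniform on $[-\frac12,\frac12]$. Symmetry gives $|\tilde r-r|\le\omega(s)/2$. Moreover,

$$\tilde r''(x)=\frac{r(x+s)-2r(x)+r(x-s)}{s^2}.$$

Therefore, for all $x$ and $u$,

$$|r(x+u)-r(x)-\tilde r'(x)u|\le\omega(s)\Big(1+\frac{u^2}{2s^2}\Big). \tag{6}$$

**Cancellation.** Fix $\theta$, $w$ and $d$. In this proof, let $X^i=\ell^i-\mathbb E\ell^i$, $Y^i=\langle d,\nabla\ell^i\rangle$, and $Z=X_w-\eta_{X_w}$. For $v\in\mathcal W$, put $U_v=X_v-X_w$, $V_v=Y_v-Y_w$, and

$$\Psi(v)=\Big(\mathbb E[\tilde r'(Z)U_v],\ \ \mathbb E[\tilde r'(Z)U_vY_w+r(Z)V_v],\ \ \frac{\mathbb EU_v^2}{\kappa^2}+\frac{\mathbb EV_v^2}{G^2}\Big).$$

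The first two coordinates are affine in $v$ and vanish at $w$. The third is convex. By (5), $\mathbb E_{\hat w}\Psi(\hat w)=(0,0,a)$ with $a\le2/k$.

By Carathéodory's theorem in $\mathbb R^3$, this mean is a convex combination $\sum_{j=1}^4p_j\Psi(v_j)$ with $v_j\in\mathcal W_k$. Set $v=\sum_jp_jv_j$. The first two coordinates of $\Psi(v)$ are zero, and the third is at most $2/k$. In particular,

$$\mathbb EU_v^2\le2\kappa^2s^2,\qquad\mathbb E|U_vV_v|\le\kappa G/k .$$

**Error bound.** By (6) and the first cancellation,

$$|\mathbb Er(Z+U_v)-1|\le(1+\kappa^2)\omega(s).$$

Lemma C.1(b) then shows that $\langle d,\nabla\psi_v\rangle$ is within $G(1+\kappa^2)\omega(s)$ of $\mathbb E[r(Z+U_v)Y_v]$. Next,

$$\mathbb E[r(Z+U_v)Y_v]-\langle d,\nabla\psi_w\rangle=\mathbb E\big[(r(Z+U_v)-r(Z))Y_w+r(Z)V_v\big]+\mathbb E\big[(r(Z+U_v)-r(Z))V_v\big].$$

By (6) and the second cancellation, the first term has absolute value at most $G(1+\kappa^2)\omega(s)$. The second has absolute value at most $M\kappa G/k$.

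Finally, round $p$ within the simplex to multiples of $1/k$. This moves $v$ by at most $4/k$ in $\ell_1$, which by (3) adds at most $4G(1+2M\kappa)/k$. Summing the errors proves the first inequality of the lemma. Lemma C.2 gives the second. ∎

## E Convergence of Algorithm 1

Let $\Lambda=\log(m/(\delta\epsilon))$ and $\kappa_1^2=\kappa^2+(2\kappa+G)^2$, and take $R$ from Lemma C.1(a). Set

$$\zeta=\frac{\epsilon}{8\,(1+G(M+2)+2GM\kappa_1^2)},\qquad\Gamma=\zeta\mathbb Z\cap[-R-1,R+1].$$

For a large constant $C_1$, use $\lceil C_1\Lambda\rceil$ fresh samples for the medians, and take

$$B_0=\lceil C_1\Lambda\epsilon^{-2}\log^2(1/\epsilon)\rceil,\qquad B_e=\lceil C_1k_e\Lambda/\epsilon\rceil\quad(e\ge1).$$

We use the following concentration results.

- **Hilbert-space martingales (Pinelis, 1994).** Suppose the increments have norm at most $a$, and their conditional second moments sum to at most $V$. Then the norm ever reaches $x$ with probability at most $2\exp(-x^2/(2V+2ax/3))$. For a Rademacher sum $\sum_l\sigma_lz_l$, the bound is $2\exp(-x^2/(2\sum_l\|z_l\|^2))$.
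- **Empirical processes (Bousquet, 2002).** Let $\mathcal E$ be the largest deviation between sample mean and expectation over a separable class of functions bounded by $a$, with variances at most $V$, on $B$ independent samples. Then $\mathcal E\le2\,\mathbb E\mathcal E+C(\sqrt{Vx/B}+ax/B)$ with probability at least $1-e^{-x}$.

### E.1 Gradient Estimates

**Lemma E.1.** With probability at least $1-\delta$, at every executed step $t$ we have $\|\hat g_v-\nabla\psi_v(\theta_t)\|\le\epsilon/8$ for all $v\in\mathcal S_e$.

*Proof.* There are $O(1/\epsilon)$ refreshes and epochs. It therefore suffices that each event below has conditional failure probability at most $e^{-C_2\Lambda}$, where $C_2$ can be made large by increasing $C_1$.

**Baselines.** By Chebyshev's and Hoeffding's inequalities, all $m$ medians lie within $2\kappa$ of their means with the required probability. Until the next refresh, the iterate moves by at most $K\alpha\le1$. Hence $\mathbb E(\ell^i-\bar\ell^i)^2\le\kappa_1^2$ throughout. For all $v\in\mathcal W$ and $\eta\in\Gamma$, it follows that

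$$\mathbb EX_v^2\le\kappa_1^2,\qquad\mathbb E|X_v-(\ell_v-\bar\ell_v)|\le\kappa_1^2\zeta,\qquad\|u\|\le C(1+|X_v|)\le C/\zeta. \tag{7}$$

**Refreshes.** Write $B=B_0$. Let $\mathcal E$ be the supremum, over $w\in\mathcal W$ and $\eta\in\Gamma$, of the norm of the error in the sample mean of $u$. By symmetrization and convexity, $\mathbb E\mathcal E\le2\,\mathbb E\sup_{i,w,\eta}\|Z(i,w,\eta)\|$, where

$$Z(i,w,\eta)=\frac1B\sum_{l=1}^B\sigma_l\,r(X_w(\xi_l)-\eta)\,(\nabla\ell^i(\xi_l),1)$$

and the $\sigma_l$ are independent signs.

Condition on the sample. Let $\|\cdot\|_B$ be the empirical $L^2$ norm, and let $\hat\kappa^2=1+\max_i\|X^i\|_B^2$. By (5), each $w$ has approximants $w^{(j)}\in\mathcal W_{4^j}$ with $\|X_w-X_{w^{(j)}}\|_B\le\hat\kappa2^{-j}$. Telescope $Z(i,w,\eta)$ along $w^{(0)},\dots,w^{(J)}$.

The term at level $j$ is a Rademacher sum with $(\sum_l\|z_l\|^2)^{1/2}\le C\hat\kappa2^{-j}/\sqrt B$. There are at most $m|\Gamma|m^{2\cdot4^j}$ such sums, so their expected maximum is at most $C\hat\kappa\sqrt{\Lambda/B}$. The remainder after level $J$ is at most $C\hat\kappa2^{-J}$.

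For $Y\in[0,1]$ we have $\mathbb Ee^Y\le e^{2\mathbb EY}$. Applying this to $Y=\zeta^2(X^i)^2$ and bounding the maximum by a log-sum-exp gives

$$\mathbb E\hat\kappa^2\le1+2\kappa_1^2+\frac{\log m}{\zeta^2B}\le C.$$

Thus $\mathbb E\mathcal E\le C(J+1)\sqrt{\Lambda/B}+C2^{-J}$. For a suitable $J=O(\log(1/\epsilon))$ and large $C_1$, this is at most $\zeta/8$. Write the norm as a supremum over unit vectors and apply Bousquet's inequality with (7). This gives $\mathcal E\le\zeta/2$ with the required probability.

**Difference steps.** Fix $e\ge1$ and $(v,\eta)\in\mathcal S_e\times\Gamma$. Since clipping is $1$-Lipschitz,

$$\|u(\theta_t,v,\eta;\xi)-u(\theta_{t-1},v,\eta;\xi)\|\le C\alpha\,(1+|X_v(\theta_{t-1};\xi)|).$$

By (7), this is bounded by a constant and has conditional second moment at most $C\epsilon^2$. The error accumulated since the refresh is thus a martingale with increments at most $C/B_e$. Its total conditional variance is at most $CK\epsilon^2/B_e\le C\epsilon/B_e$.

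By Pinelis's inequality, this error exceeds $\zeta/2$ with probability at most $2e^{-cB_e\epsilon}$. The choice of $B_e$ pays for a union bound over the at most $m^{k_e}|\Gamma|$ pairs.

**Dual selection.** We now have $\|\hat U(v,\eta)-\mathbb Eu(\theta_t,v,\eta;\xi)\|\le\zeta$ for all monitored pairs. Some grid point lies within $\zeta$ of $\eta_{X_v}$. Hence the selected $\eta$ satisfies $|\mathbb Er(X_v-\eta)-1|\le(M+2)\zeta$. Lemma C.1(b,c) and (7) give

$$\|\hat g_v-\nabla\psi_v(\theta_t)\|\le\zeta+G(M+2)\zeta+2GM\kappa_1^2\zeta=\epsilon/8.\qquad∎$$

### E.2 Proof of Theorem 4.3

Choose $c$ so that the error in Lemma 4.1 is at most $\epsilon/8$, and work on the event of Lemma E.1.

**Descent.** Suppose step $t$ moves, and let $d=p/\|p\|$. Then $\langle d,\nabla\psi_v(\theta_t)\rangle\ge3\epsilon/8$ for all $v\in\mathcal S_e$. In epoch $0$, Lemma 4.1 further gives $\langle d,\nabla\psi_w(\theta_t)\rangle\ge\epsilon/4$ for every $w\in\mathcal W$. By (2), each of these objectives decreases by at least $\alpha\epsilon/4-L_0\alpha^2/2=\nu$.

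**Dominance.** In epoch $0$, the preceding paragraph gives $\theta_t\preceq\theta_0$. Now let $t$ lie in epoch $e\ge1$. Since $\mathcal S_e\subseteq\dots\subseteq\mathcal S_1$, every $v\in\mathcal S_e$ satisfies $\psi_v(\theta_t)\le\psi_v(\theta_0)-t\nu$. Also $M\kappa^2/(2k_e)\le eK\nu/2\le t\nu/2$. Lemma 4.2 yields

$$\psi_w(\theta_t)\le\psi_w(\theta_0)-t\nu/2\qquad\text{for all }w\in\mathcal W.$$

**Stationarity.** Every move lowers $\phi^1$ by at least $\nu$, and $T\nu>F$. The algorithm therefore returns. At that point, a convex combination of true gradients has norm at most $3\epsilon/4+\epsilon/8<\epsilon$.

**Samples.** The refreshes use $O(B_0/\epsilon)$ samples. There are $O(1/\epsilon)$ epochs, and $k_e\le1+C/(e\epsilon)$. The other steps therefore use $K\sum_{e\ge1}B_e=O(\epsilon^{-3}\Lambda\log(1/\epsilon))$ samples.

**Operations.** Implement Step 4 by Gilbert's (1966) iteration, starting from any $\hat g_v$. The estimates have diameter at most $D_0=2(G+1)$. If neither stopping condition holds, some $v$ has $\langle p,\hat g_v\rangle<\frac23\|p\|^2$. Move $p$ toward $\hat g_v$ by the fraction $\|p\|^2/(3D_0^2)$. This lowers $\|p\|^2$ by at least $\|p\|^4/(9D_0^2)$, so $O(\epsilon^{-2})$ iterations suffice.

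Lemma C.2 gives $k=\Omega(1/\epsilon)$. Hence $k_e=O(k)$, every $|\mathcal S_e|$ is $m^{O(k)}$, and polynomial factors in $1/\epsilon$ are absorbed into $m^{O(k)}$. ∎

The algorithm evaluates $r$ only on an interval of length $O(1/\epsilon)$ and tolerates rounding errors polynomially small in $\epsilon$. For fixed $f$ and $\epsilon$, a finite lookup table for $r$ therefore suffices. The upper bound thus also applies in the computational model of Theorem 5.1.

## F Proofs of the Lower Bounds

Fix $\gamma\in(0,1)$ and $D$, and let $A=\lceil280/\gamma\rceil$. Constants in this appendix depend only on $f$, $\gamma$ and $D$. Put $s=k^{-1/2}$ with $k\ge2$, and define

$$b(S)=\sup_x|\Delta_S^3r(x)|,\qquad\beta_s(S)=\min\{1,s^2/S^2\}\,b(S).$$

Note that $b(S)\le2MS$, so $\beta_s(S)\le2Ms$.

### F.1 Choosing a Scale

**Lemma F.1.** There are $S>0$ and $\bar x\in\mathbb R$ such that

$$b(AS)\le2A^2b(S),\qquad|\Delta_S^3r(\bar x)|\ge(1-\gamma/8)\,b(S),\qquad|\bar x|\le C+3S. \tag{8}$$

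Under the conditions on $f$ in cases 1, 2 and 3 of Theorem 5.1, they can be chosen so that $\beta_s(S)$ is at least $c/k$, $c\,\omega(s)/\log k$ and $c\,\omega(s)$, respectively.

*Proof.* Let $\omega_*(s)=\sup_S\beta_s(S)$. The identity $4\Delta_u^2=\Delta_{2u}^2-(\tau_u+3)\Delta_u^3$ gives

$$\|\Delta_u^2r\|_\infty\le b(u)+\tfrac14\|\Delta_{2u}^2r\|_\infty .$$

For $u\le s$ we have $4^{-j}b(2^ju)\le\beta_s(2^ju)$. Iterating $J$ times yields the Marchaud-type inequality

$$\omega(s)\le J\omega_*(s)+4^{-J}\omega(2^Js). \tag{9}$$

By Lemma C.2, the last term is at most $\omega(s)/2$ for some $J=O(\log k)$. Hence $\omega_*(s)\ge c\,\omega(s)/\log k>0$.

If $\omega(s)=\Theta(s^q)$ with $q<2$, then $\omega(u)\le Cu^q$ for all $u>0$. A constant $J$ then suffices in (9), and $\omega_*(s)\ge c\,\omega(s)$. For $q=2$, case 3 reduces to case 1. It remains to attain $\beta_s(S)\ge cs^2$ in general, and $\beta_s(S)\ge c\,\omega_*(s)$ under regular tails.

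Any $S$ with $\beta_s(S)\ge\omega_*(s)/2$ satisfies the first condition in (8), because $\beta_s(AS)\le2\beta_s(S)$. We can then choose $\bar x$ to satisfy the second condition. Making this choice once, with $1$ in place of $s$, gives a pair that does not depend on $k$. This fixed pair satisfies (8) and has $\beta_s(S)\ge cs^2$ for every $s\le1$.

Now suppose that $r'$ is Lipschitz outside $[-C_3,C_3]$, and make the choice at $s$. If $[\bar x,\bar x+3S]$ meets $[-C_3,C_3]$, the third condition holds and we are done. Otherwise $|\Delta_S^3r(\bar x)|\le CS^2$. Then $\omega_*(s)\le Cs^2$, and the fixed pair suffices. ∎

### F.2 The Hard Instance

Take a 3-CNF formula on $N\ge k$ variables, each occurring in at least one and at most $D$ clauses. Repeated literals are allowed. Split the variables into $k$ nonempty blocks of size at most $\lceil N/k\rceil$.

Create one objective $i$ for each block and each $\pm1$ assignment to that block. Let $y^i\in\mathbb R^N$ equal $k$ times this assignment on the block, and zero elsewhere. Then

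$$2^{N/k}\le m\le2k\,2^{N/k}.$$

Every $y^*\in\{\pm1\}^N$ equals $y_{w^*}$, where $w^*$ is uniform on the $k$ objectives that agree with $y^*$. Conversely, each $w$ defines an assignment $\operatorname{sign}(y_w)$, with $\operatorname{sign}0=1$.

**Lemma F.2.** Let $(S,\bar x)$ satisfy (8). For some $\epsilon_k\ge c\beta_s(S)$ that does not depend on the formula, there is an instance with the parameters of Theorem 5.1 and $\theta_0=0$ such that:

(a) if $y^*$ satisfies the formula, then $\psi_{w^*}'(0)\ge2\epsilon_k$;

(b) if $\operatorname{sign}(y_w)$ satisfies at most a $1-\gamma$ fraction of the clauses, then $\psi_w'(0)\le-2\epsilon_k$.

For fixed $k$, the instance has rational data and can be written down in time $m\operatorname{poly}(N)$.

*Proof.* Write $b=b(S)$. Choose a sign $\varsigma$ such that $h=\varsigma\Delta_S^3r$ has $h(\bar x)\ge(1-\gamma/8)b$.

**Step 1: $h$ has small averages.** By (4), $\varsigma A^{-3}\Delta_{AS}^3r$ is an average of translates of $h$ by at most $3AS$. By (8), its absolute value is at most $2b/A$. On an interval of length at least $2A^2S$, such a translation changes the mean of $h$ by at most $3b/A$. The mean of $h$ on any such interval is therefore at most $5b/A$ in absolute value.

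Let $a$ be uniform on $[-A^2,A^2]^3$. Conditioning on two of its coordinates gives

$$\big|\mathbb E_a\,h(x+S\langle a,z'\rangle)\big|\le\frac{5b}A\qquad\text{for all }x\in\mathbb R\text{ and }\|z'\|_\infty\ge1. \tag{10}$$

**Step 2: the distribution.** Let $\pi_0$ be a small constant, and choose a rational number

$$\pi\in[\pi_0/2,\pi_0]\cdot\min\{1,s^2/S^2\}.$$

For a clause $\mathcal C$ and $y\in\mathbb R^N$, let $y[\mathcal C]\in\mathbb R^3$ list the values of its literals, where negation reverses the sign.

With probability $\pi$, draw a *test sample* $(\mathcal C,z,a,j)$ with independent components. Here $\mathcal C$ is a uniform clause, $z$ is uniform on $\{\pm1\}^3$, $a$ is as above, and $j\sim\operatorname{Bin}(3,\frac12)$. Set

$$X^i=\bar x+jS+S\langle a,y^i[\mathcal C]-z\rangle,\qquad\sigma=\varsigma(-1)^{3-j}\,\mathbf 1\{z\ne(-1,-1,-1)\}.$$

With probability $1-\pi$, set $\sigma=0$ and $X^i=x_0$ for all $i$, where $x_0$ is chosen as follows.

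Whenever $y_w\in\{\pm1\}^N$, the numbers $|y_w[\mathcal C]_l-z_l|$ for $l=1,2,3$ are independent and uniform on $\{0,2\}$. By the symmetry of $a$, the law of $X_w$ on test samples then depends on neither $w$ nor the formula. Let $\bar r$ be the mean of $r(X_w)$ under this law.

By (8), $\pi\bar r\le C\pi(1+S)\le C\pi_0$. For small $\pi_0$, we can therefore choose $x_0\in[x_-,x_+]$ with $(1-\pi)r(x_0)+\pi\bar r=1$. This makes $\eta=0$ an optimal dual variable for every $X_{w^*}$.

**Step 3: the losses.** Put $\mu=(1-\gamma/2)\pi b/64$ and $g=(\sigma-\mu)/4$. Since $\pi b\le2M\pi_0$, we have $|g|<1/2$ for small $\pi_0$. Define

$$\ell^i(\theta;\xi)=X^i(\xi)+g(\xi)\frac{\theta}{\sqrt{1+\theta^2}}+\sqrt{1+\theta^2}.$$

The second derivative is

$$(1+\theta^2)^{-3/2}\Big(1-\frac{3g\theta}{1+\theta^2}\Big)\in(0,2],$$

and the first derivative is at most $2$ in absolute value. Also $\ell^i(\theta;\xi)\ge\ell^i(0;\xi)-\frac12$, so we may take $F=1$.

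There are at least $N/3$ clauses, so at most a fraction $6D/k$ of them meet a given block. Thus $\mathbb E_{\mathcal C}\|y^i[\mathcal C]\|^2\le18Dk$, and

$$\mathbb E(X^i-x_0)^2\le C\pi(1+kS^2)\le C\pi_0 .$$

For small $\pi_0$, every loss has variance below $1$ at every $\theta$.

**Step 4: the derivative.** Let $\eta$ be optimal for $X_w$. By (2),

$$\psi_w'(0)=\tfrac14\big(\mathbb E[r(X_w-\eta)\sigma]-\mu\big).$$

Averaging over $j$ and $z$ gives

$$\mathbb E[r(X_w-\eta)\sigma]=\frac\pi{64}\,\mathbb E_{\mathcal C}\sum_{z\ne(-1,-1,-1)}\mathbb E_a\,h\big(\bar x-\eta+S\langle a,y_w[\mathcal C]-z\rangle\big). \tag{11}$$

In case (a), take $\eta=0$. For each clause, the term $z=y^*[\mathcal C]$ contributes $h(\bar x)\ge(1-\gamma/8)b$. By (10), the other six terms together contribute at least $-30b/A\ge-\gamma b/8$. Hence (11) is at least $(1-\gamma/4)\pi b/64$.

In case (b), we need no information about $\eta$, because (10) holds for every $x$. For each clause, at most one $z$ has $\|y_w[\mathcal C]-z\|_\infty<1$. If this $z$ occurs in the sum, then $\operatorname{sign}(y_w)$ satisfies $\mathcal C$, and the term is at most $b$. The remaining terms total at most $35b/A\le\gamma b/8$. Hence (11) is at most $(1-7\gamma/8)\pi b/64$.

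So $\psi_w'(0)$ is at least $\gamma\pi b/1024$ in case (a) and at most $-\gamma\pi b/1024$ in case (b).

**Step 5: finite data.** Divide the range of $a$ into equal small cubes, and replace $a$ by the center of its cube. Replace $\bar x,S,x_0,\mu$ by nearby rationals. Since $\|y^i\|_\infty\le k$, a precision depending only on $f,\gamma,D,k$ makes the changes in $X^i$ and $g$ uniformly as small as desired. For fixed $k$, these rationals are constants of the reduction.

By Lemma C.1(c), the changes in $\psi_w'(0)$ are then uniformly small as well. Both conclusions hold with $\epsilon_k=\gamma\pi b/4096$. The resulting distribution has $O_k(N)=O_k(\log m)$ atoms. ∎

### F.3 Proof of Theorem 5.1

Take $c_0,\gamma,D$ from Gap-ETH. For small enough $c$, Lemmas F.1 and F.2 give $\epsilon\le\epsilon_k$ in each of the three cases. Build the instance of Lemma F.2, and let $\hat\theta$ solve its $\epsilon$-Pareto improvement problem. Every $\psi_w$ is convex, being a supremum of convex functions.

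If the formula is satisfiable, then $\psi_{w^*}(\theta)>\psi_{w^*}(0)$ for all $\theta>0$. Dominance forces $\hat\theta\le0$.

If every assignment satisfies at most a $1-\gamma$ fraction of the clauses, then $\psi_w'(\theta)\le-2\epsilon_k$ for all $w$ and all $\theta\le0$. Stationarity forces $\hat\theta>0$.

The sign of $\hat\theta$ therefore decides the gap problem. For fixed $k$, time $O(m^{ck})$ is $O(2^{cN})$, and the construction takes time $2^{N/k}\operatorname{poly}(N)$. For $c\le c_0$ and $k>1/c_0$, this contradicts Gap-ETH. ∎

**Remark F.3.** The hardness persists if dominance is relaxed to $\psi_w(\hat\theta)\le\psi_w(0)+\epsilon^2/L_0$ for all $w$. In the satisfiable case, convexity then gives $\hat\theta\le\epsilon/(2L_0)$. In the other case, $L_0$-smoothness and stationarity give $\hat\theta\ge\epsilon/L_0$.

### F.4 Proof of Proposition 5.3

Take $N=kj$, $\gamma=1/4$ and $D=1$, with blocks of size $j$. For each $y^*\in\{\pm1\}^N$, apply Lemma F.2 to the formula of $N$ unit clauses whose only solution is $y^*$. The map $w\mapsto y_w$ is the same for all these formulas, and $\epsilon\le\epsilon_k$ for small enough $c$.

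With $d=-1$ and $\theta=0$, part (a) shows that $\mathcal V$ contains some $v$ with $\psi_v'(0)>0$. By part (b), $\operatorname{sign}(y_v)$ agrees with $y^*$ in more than $3N/4$ coordinates. By Hoeffding's inequality, one $v$ does so for at most a fraction $e^{-N/8}$ of all $y^*$. Hence

$$|\mathcal V|\ge e^{N/8}=(m/k)^{k/(8\ln2)}\ge(m/k)^{k/6}.\qquad∎$$
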